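# Sparse Reduced-Rank Regression for Arbitrary Designs: A Polynomial-Time Pilot Estimator under Gaussian Coefficients with Polylogarithmically Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast prediction rates for polynomial-time sparse regression usually require a restricted eigenvalue condition on the design. We show that multiple responses can remove this requirement. Suppose that the rows of the $p\times q$ coefficient matrix are independent centered Gaussian vectors with arbitrary unknown scales and a common unknown covariance shape of effective rank $\rho$. Let $\ell$ be the logarithm of the signal size relative to the noise. If $\rho$ exceeds a constant multiple of $\ell\log^2p$, then for every design and every set of $s$ relevant predictors, a randomized forward selection has squared prediction error $O(\sigma^2qs\ell)$ with high probability. For independent Gaussian errors of known variance, a self-tuned version comes within a factor $O(\ell q/\rho)$ of the Bayes risk, whether or not the model is sparse. With such errors and a minimum signal condition, a further version selects the relevant predictors exactly. Used as a pilot, the estimator passes its error bounds on to adaptive sparse reduced-rank regression. On an explicit design with $p=n+1$, its error is polylogarithmic in $n$, while the usual pilot leads, with probability at least $1/3$, to an error of order $nq$ for all penalty parameters. In this model, this answers a question of Chen & Huang (2012).

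KEYWORDS: adaptive group lasso, forward selection, pilot estimator, reduced-rank regression, restricted eigenvalue

## 1. INTRODUCTION

Studies with many responses often have strongly dependent predictors. Neighboring genetic markers are inherited together, and economic indicators follow common trends. It is hard to tell such predictors apart, and the theory of sparse regression has least to say about exactly these designs.

Chen & Huang (2012) introduced sparse reduced-rank regression (SRRR), which combines a rank constraint with a weighted group lasso penalty. The weights come from a pilot estimator. For $p\ge n$ they took the pilot to be SRRR with a single penalty parameter. They observed that variables lost by this pilot cannot be recovered, and asked whether another pilot could do better. In this paper we ask how good a computable pilot can be when nothing is assumed about the design.

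We work in the model behind the reduced-rank simulations of Chen & Huang, where the relevant predictors have Gaussian coefficients on the latent factors (Section 2). The design, the set of relevant predictors and the scale of each predictor's effect are arbitrary. Our pilot is a forward selection that works on a few random combinations of the responses and draws new combinations in every round (Section 3). Each round removes a fixed fraction of the unexplained signal, however the columns of the design are arranged (Section 4). Consequently, polylogarithmically many factors suffice for a fast prediction rate on every design. Under further conditions stated in Section 5, they also give a bound close to the Bayes risk and exact variable selection. The improvement over the single-penalty pilot can be a factor of $n$, up to logarithms (Section 6).

For SRRR, Bunea, She & Wegkamp (2012) and She (2017) obtained optimal rates without design conditions, but for global solutions of combinatorial problems. The guarantees for the efficient procedures of Ma, Ma & Sun (2020) and Yu, Gupta & Kolar (2020) involve restricted eigenvalues or similar quantities. So do the analyses of lasso-type pilots by Wei & Huang (2010) and van de Geer, Bühlmann & Zhou (2011). For one response and worst-case coefficients, Zhang, Wainwright & Jordan (2014) showed under a complexity assumption that efficient $s$-sparse estimators cannot avoid such dependence.

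Gaussian coefficients are a standard model in multichannel sparse recovery (Wipf & Rao 2007; Gribonval, Rauhut, Schnass & Vandergheynst 2008; Eldar & Rauhut 2010). The average-case guarantees in the last two papers still need incoherence or related conditions. The MUSIC method needs no such condition in the noiseless case, but it requires as many factors as relevant predictors (Feng & Bresler 1996). Its extensions to fewer factors have been analyzed under isometry conditions or for independent Gaussian designs (Lee, Bresler & Junge 2012; Blanchard & Davies 2012). Closest in spirit is Chandrasekaran, Meka & Stavropoulos (2025). They treat arbitrary designs with one response and a uniformly random support, using a sample size polynomial in $s$. Here the support is arbitrary, the coefficients are random, and the error is linear in $s$. We know of no earlier polynomial-time guarantee of this kind for all designs and supports with far fewer factors than relevant predictors.

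## 2. THE MODEL AND ADAPTIVE WEIGHTING

### 2.1 Reduced-rank regression with random coefficients

Consider
$$Y=XC+E,\tag{1}$$
where $Y$ is $n\times q$ and $X$ is a fixed $n\times p$ matrix with columns $x_j$, $p\ge2$. We write $C^j$ for the $j$th row of $C$, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,K$ denote positive absolute constants whose values may change, and $a\lesssim a'$ means $a\le Ka'$. We use two conditions.

**C1.** The rows of $C$ are independent and $C^j\sim N(0,d_j^2\Omega)$. The scales $d_j\ge0$ and the positive semidefinite matrix $\Omega$ are unknown, and $\operatorname{tr}\Omega=1$.

**C2.** $E$ is independent of $C$, and $\mathbb E\exp\langle J,E\rangle\le\exp(\sigma^2\|J\|^2/2)$ for every $n\times q$ matrix $J$.

Condition C2 allows correlated errors. Condition C1 says that $C=BA^T$, where the rows of $B$ are independent spherical Gaussian vectors and $\Omega$ is proportional to $AA^T$. The effective number of factors is
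$$\rho=1/\|\Omega\|_{\rm op}=\|A\|^2/\|A\|_{\rm op}^2\le q .$$
It equals $r$ when $A^TA=I_r$. The relevant predictors are $S=\{j:d_j>0\}$. Both $S$ and the scales may be chosen adversarially given $X$.

Let $D=\operatorname{diag}(d_j)$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $XD^2X^T$, padded with zeros. Put
$$U=\sum_l\mu_l=\mathbb E\|XC\|^2,\qquad R_s=\sum_{l>s}\mu_l .$$
Note that $R_s=0$ if $|S|\le s$. For $\sigma>0$, put $\ell=\lceil\log\{2+U/(\sigma^2q)\}\rceil$. When the signal-to-noise ratio per observation is at most polynomial in $n$, we have $\ell=O(\log n)$.

### 2.2 Adaptive SRRR

Given a pilot $\widetilde C$, adaptive SRRR uses the weights of Zou (2006). With weight exponent one, it minimizes
$$F(M)=\|Y-XM\|^2+\lambda\sum_{j=1}^p\frac{\|M^j\|}{\|\widetilde C^j\|}\quad\text{subject to }\operatorname{rank}(M)\le r.\tag{2}$$
Rows that vanish in $\widetilde C$ are forced to vanish in $M$ and contribute nothing to the sum. Each of our pilots is the least squares fit of $Y$ on a selected set of predictors, so the task is to choose that set.

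## 3. THE PILOT ESTIMATOR AND ITS TUNING

### 3.1 Forward selection on fresh combinations of the responses

For a set $T$ of predictors, let $P_T$ be the projection onto their span and $P_T^\perp=I-P_T$. For a matrix $Z$ with $n$ rows, define the gain
$$g(T;Z)=\max_{j:\,P_T^\perp x_j\ne0}\frac{\|x_j^TP_T^\perp Z\|^2}{\|P_T^\perp x_j\|^2}.$$
A *forward step on $Z$* adds the smallest maximizing index to $T$. If no index is eligible, the gain is zero and the step does nothing. This is the usual multiresponse forward selection (Cotter, Rao, Engan & Kreutz-Delgado 2005). The selected columns are always linearly independent.

Let $L$ be a sufficiently large absolute integer constant. Given positive integers $s$ and $N$, set
$$\kappa=\lceil L\log(es)\rceil,\qquad b=\lceil64\kappa\log p\rceil,\qquad m=Nb,\qquad k=2LNs.\tag{3}$$

> **Algorithm 1**
>
> **Input:** $X,Y,s,N$. Set $T_0=\emptyset$.
>
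> **for** $t=1,\dots,N$ **do**
> 1. Draw a new $q\times b$ matrix $H_t$ of independent $N(0,1)$ entries.
> 2. *First pass.* From $T_{t-1}$, take $Ls$ forward steps on $YH_t$ to obtain $T_t'$.
> 3. *Second pass.* From $T_t'$, take $Ls$ forward steps on $(YH_1,\dots,YH_t)$ to obtain $T_t$.
>
> **Output:** $\widehat T=T_N$ and the least squares fit $\widetilde C$ of $Y$ on $\widehat T$.

The first pass uses randomness in $C$ that has not influenced any earlier choice. The second pass is there because $\Omega$ is unknown, so a new block is correlated with the old ones. Fitting the old blocks again keeps their contribution small.

The algorithm selects at most $k$ predictors and takes $O(nqm+npkm)$ arithmetic operations. It does not use $\sigma$, $D$ or $\Omega$.

### 3.2 A version for exact selection

Suppose that the entries of $E$ are independent $N(0,\sigma^2)$ with $\sigma\ge0$ known. We generate independent noisy copies of the data, a device also used by Ma et al. (2020). Let $N'=2N+1$. Draw matrices $E_1,\dots,E_{N'}$ with independent $N(0,N'\sigma^2)$ entries, let $\bar E$ be their average, and put $Y^{(i)}=Y+E_i-\bar E$. A covariance calculation shows that the errors $Y^{(i)}-XC$ are independent, with independent $N(0,N'\sigma^2)$ entries.

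**Algorithm 2** runs Algorithm 1 with a different copy in each of its $2N$ passes. For $j\in\widehat T$, let $\tilde x_j$ be the unit vector along $P^\perp_{\widehat T\setminus\{j\}}x_j$. The output is
$$\widehat S=\{j\in\widehat T:\|\tilde x_j^TY^{(N')}\|>2\sigma\sqrt{N'q}\},$$
together with the least squares fit of $Y$ on $\widehat S$.

### 3.3 Tuning

When $\sigma$ is known, $s$ and $N$ need not be supplied. Run Algorithm 1 for all $1\le s,N\le p$. Among the resulting sets and the empty set, choose one that minimizes
$$\|P_T^\perp Y\|^2+40\sigma^2q|T|.\tag{4}$$
This is a standard complexity penalty (Birgé & Massart 2001). We call the least squares fit on the chosen set the *self-tuned pilot*. It is also computed in polynomial time.

## 4. GEOMETRY OF FORWARD SELECTION

Classical analyses of forward selection track the residual of the response, and their bounds involve a small eigenvalue of the design (Natarajan 1995; Das & Kempe 2011). We track the residuals of the relevant predictors instead. Define
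$$M_T=P_T^\perp XD,\qquad u(T)=\|M_T\|^2=\sum_jd_j^2\|P_T^\perp x_j\|^2 .$$
Let $\mu_1(T)\ge\mu_2(T)\ge\cdots$ be the eigenvalues of $M_T^TM_T=DX^TP_T^\perp XD$, padded with zeros. Each is nonincreasing as $T$ grows, and $\mu_l(\emptyset)=\mu_l$.

Every column $a$ of $M_T$ satisfies $\|a^TZ\|^2\le\|a\|^2g(T;Z)$. Summing over the columns gives
$$\|M_T^TZ\|^2\le u(T)\,g(T;Z).\tag{5}$$
For $Z=XD$, this averaging is the one used to analyze adaptive column sampling (Deshpande & Vempala 2006; Chen, Epperly, Tropp & Webber 2025). Our difficulty is that $XD$ is not observed. We see only a narrow random sketch of it, and the same sketch must guide many dependent steps.

Suppose that $Z=XD\Gamma+W$, and let $T^0\subseteq T^1\subseteq\cdots$ be a path of forward steps on $Z$. The gains telescope:
$$\sum_{i<i_0}g(T^i;Z)=\|(P_{T^{i_0}}-P_{T^0})Z\|^2\le2\|M_{T^0}\Gamma\|^2+2\|(P_{T^{i_0}}-P_{T^0})W\|^2.\tag{6}$$
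We call $\|(P_{T^{i_0}}-P_{T^0})W\|^2$ the *noise fitted* by the first $i_0$ steps.

The next lemma is the main step. A path of $i$ steps is one of at most $p^i$ possibilities. It can therefore hide only about $i\log p/b$ directions of $M_T$ from a Gaussian sketch with $b$ columns. The early steps then control the largest eigenvalues, and the later steps control the many smaller ones.

**Lemma 1.** *Fix $T^0$ and $W$. Let $\Gamma$ be a $p\times b$ matrix with independent Gaussian rows, having arbitrary means and covariance matrices at least $I/4$. With probability at least $1-2e^{-3b/64}$, the forward path on $Z=XD\Gamma+W$ satisfies, for all $1\le h\le s$,*
$$\sum_{l\le h}\mu_l(T^{Lh})\le\Big\{\frac{32\,u(T^0)}{bL}\sum_{i<Lh}g(T^i;Z)\Big\}^{1/2}.$$

The proof is in the Appendix.

For the second pass we need a deterministic bound. Let $\Pi_{T,h}$ be the projection onto the left singular vectors of $M_T$ whose squared singular values are at least $u(T)/h$. Set $\Pi_{T,h}=0$ if $u(T)=0$. Then
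$$\operatorname{rank}(\Pi_{T,h})\le h,\qquad\|(I-\Pi_{T,h})M_T\|_{\rm op}^2\le u(T)/h.\tag{7}$$
By (5), $\|\Pi_{T,h}Z\|^2\le h\,g(T;Z)$. Since $\Pi_{T,h}XD=\Pi_{T,h}M_T$, we obtain the following.

**Lemma 2.** *For all $T$, all $h\ge1$ and all $Z=XD\Gamma+W$,*
$$\|M_T\Gamma\|^2\le2h\,g(T;Z)+2\|\Pi_{T,h}W\|^2+\|(I-\Pi_{T,h})M_T\Gamma\|^2 .$$

## 5. THEORETICAL ANALYSIS

Our last condition requires enough factors to supply $N$ rounds.

**C3.** $\rho\ge K_0m$, where $K_0$ is a sufficiently large absolute constant.

By (3), this asks that $\rho$ exceed a constant multiple of $N\log(es)\log p$. Probabilities below refer to $C$, $E$ and the randomization of the algorithm. All proofs are in the Appendix.

**Theorem 1** *(Prediction for every design). Assume C1–C3. For every $X$, with probability at least $1-p^{-2}$, the output of Algorithm 1 satisfies*
$$\|X(\widetilde C-C)\|^2\lesssim4^{-N}U+R_s+\sigma^2qsN .$$
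*In particular, if $|S|\le s$, $\sigma>0$ and $N=\ell$, the error is $O(\sigma^2qs\ell)$.*

Under independent $N(0,\sigma^2)$ errors, least squares on a known set of $s$ linearly independent relevant predictors has risk $\sigma^2qs$. Not knowing the set thus costs one logarithmic factor. No restricted eigenvalue, coherence or column normalization appears in the theorem.

The bound also holds out of sample for Gaussian designs with any covariance.

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $(C,E)$, with $\Sigma$ arbitrary and unknown. Assume C1–C3, $|S|\le s$ and $\sigma>0$, and suppose that*
$$N\ge\log\Big\{2+\frac{n\sum_jd_j^2\Sigma_{jj}}{\sigma^2q}\Big\},\qquad n\ge KNs\log p$$
*for a sufficiently large $K$. With probability at least $1-p^{-2}$, Algorithm 1 gives*
$$\|\Sigma^{1/2}(\widetilde C-C)\|^2\lesssim\sigma^2qsN/n .$$

The next result compares our pilot with every other estimator, separately for each design and each choice of scales. It does not assume sparsity.

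**Theorem 2** *(Comparison with the Bayes rule). Assume C1 and C2 with $\sigma>0$ known, and let $\rho\ge K\ell\log^2p$ for a sufficiently large $K$. For every $X$ and $D$, with probability at least $1-p^{-2}$, the self-tuned pilot and its selected set $\widehat T$ satisfy*
$$\|X(\widetilde C-C)\|^2+\sigma^2q|\widehat T|\lesssim\ell\sum_l\min(\mu_l,\sigma^2q).\tag{8}$$
*If the errors are independent $N(0,\sigma^2)$, the right side is at most $2\ell(q/\rho)\mathcal R$. Here $\mathcal R$ is the smallest value of $\mathbb E\|X(\widehat C-C)\|^2$ over all estimators, including those that know $D$ and $\Omega$.*

So when $\rho$ is proportional to $q$, the high-probability error of our pilot exceeds the risk of any procedure by at most a logarithmic factor. This includes adaptive SRRR with any other pilot, computable or not.

For variable selection, define
$$\theta=\min_{j\in S}\ \min_{|T|\le k,\ j\notin T}d_j^2\|P_T^\perp x_j\|^2 .$$
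This is the smallest signal of a relevant predictor that $k$ other predictors cannot reproduce.

**Theorem 3** *(Exact selection). Assume C1, C3 and $1\le|S|\le s$. Let $E$ be independent of $C$, with independent $N(0,\sigma^2)$ entries and $\sigma\ge0$ known. If*
$$\theta>\max\{2^{-N}U,\ K\sigma^2qN\}\tag{9}$$
*for a sufficiently large $K$, then Algorithm 2 returns $\widehat S=S$ with probability at least $1-p^{-2}$.*

Condition (9) contains no irrepresentability requirement, and its noise term has no factor of $s$. For the Gaussian design of Corollary 1, its proof shows that $\theta\ge n\lambda_{\min}(\Sigma)\min_{j\in S}d_j^2/2$ with high probability. In the noiseless case, therefore, the required numbers of observations and factors grow only logarithmically with the condition number of $\Sigma$.

We now return to (2). Let $\widetilde C$ be the least squares fit on a set $T$ of linearly independent predictors. Let $C^\circ=\widetilde CVV^T$, where $V$ holds the $r$ leading right singular vectors of $X\widetilde C$. This is the ordinary reduced-rank fit on $T$. Call $\widehat C$ an *adaptive fit* if it has rank at most $r$ and $F(\widehat C)\le F(C^\circ)$. Global minimizers qualify. So does every iterate of the block descent algorithm of Chen & Huang (2012) started at $C^\circ$, so no nonconvex problem has to be solved exactly.

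**Theorem 4** *(Adaptive SRRR). Suppose that $\operatorname{rank}(C)\le r\le q$.*

*(i) Every adaptive fit satisfies $\|X(\widehat C-C)\|^2\le4\|X(\widetilde C-C)\|^2+2\lambda|T|$. Hence, for $0\le\lambda\le\sigma^2q$, it obeys the error bound of Theorem 1 or 2 when built on the corresponding pilot.*

*(ii) Under the conditions of Theorem 3, use the pilot of Algorithm 2. With probability at least $1-p^{-2}$, exactly the relevant predictors have finite weights, and every adaptive fit with $0\le\lambda\le\sigma^2r$ satisfies*
$$\|X(\widehat C-C)\|^2\lesssim\sigma^2r(q+s).$$

The bound in (ii) is the rate of reduced-rank regression with the support known.

These results have three limits. They do not cover worst-case coefficients or a bounded number of factors. When $q$ is much larger than $\rho$, we obtain the rate $\sigma^2r(q+s)$ only under the signal condition (9). Finally, the constant $L$ produced by the proof is too large to guide practice, and we make no claim about performance at small sample sizes.

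## 6. COMPARISON WITH THE SINGLE-PENALTY PILOT

Random coefficients do not by themselves rescue the single-penalty pilot. The following example uses two nearly parallel predictors, in the spirit of the single-response construction of Zhang, Wainwright & Jordan (2017).

Let $q=\lceil\log^3n\rceil$, $\Omega=I/q$ and $n_0=n-q-1$, and let the errors be independent $N(0,1)$. Take an orthonormal basis $e,f_1,\dots,f_{n_0},z_1,\dots,z_q$ of $\mathbb R^n$, and put
$$f=n_0^{-1/2}\sum_if_i,\qquad\alpha=n^{-3},\qquad\beta=\sqrt{1-\alpha^2},\qquad x_\pm=\beta e\pm\alpha f.$$
The design consists of the $p=n+1$ unit vectors $x_+,x_-,f_i,z_i$. The scales are $n^7$ for $x_+$, $n^6$ for $x_-$ and each $z_i$, and zero for each $f_i$. Thus $s=q+2$, and $C$ has rank $q$ almost surely. We use the true rank $r=q$ throughout.

**Theorem 5.** *For all sufficiently large $n$, the following hold in this example.*

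*(i) With probability at least $1/3$, single-penalty SRRR omits $x_-$ for every $\lambda>0$. On the same event, each of these fits has squared prediction error at least $nq/100$. So does every adaptive SRRR minimizer that uses one of them as its pilot, whatever its penalty level and positive weight exponent.*

*(ii) With probability at least $1-p^{-2}$, Algorithm 2 with $N=\lceil30\log n\rceil$ selects $S$ exactly, and every resulting adaptive fit with $0\le\lambda\le q$ has squared prediction error $O(\log^6n)$.*

An error of order $nq$ is what one gets by interpolating the data.

## APPENDIX

We use four standard facts.

**(F1)** If $\Phi$ is standard Gaussian and $\mathcal L$ is linear, then $\|\mathcal L\Phi\|\le(\mathbb E\|\mathcal L\Phi\|^2)^{1/2}+\|\mathcal L\|_{\rm op}\sqrt{2x}$ with probability at least $1-e^{-x}$. This is Gaussian concentration.

**(F2)** For weights $a_i\ge0$, not all zero, and independent standard normal $\xi_i$,
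$$\Pr\Big(\sum a_i\xi_i^2\le\tfrac12\sum a_i\Big)\le\exp\Big\{-\frac{\sum a_i}{16\max a_i}\Big\}.$$
This follows from Lemma 1 of Laurent & Massart (2000).

**(F3)** Suppose that $W$ has $m'$ columns and satisfies the moment bound in C2 with $\tau$ in place of $\sigma$. If $P$ is a fixed projection of rank at most $h$, then $\|PW\|^2\le\tau^2(2hm'+3x)$ with probability at least $1-e^{-x}$ (Hsu, Kakade & Zhang 2012).

**(F4)** Adding an independent vector to a centered Gaussian vector cannot increase the probability that it lies in a given centered ball (Anderson 1955).

**Proof of Lemma 1.** For $a\ge1$, define
$$Q_a(T)=\sum_l\min\{\mu_l(T),\mu_a(T)\}^2=a\,\mu_a(T)^2+\sum_{l>a}\mu_l(T)^2 .$$
This is nonincreasing in both $a$ and $T$.

Fix $a$ and $T$ with $\mu_a(T)>0$. In distribution, $\Gamma=\Phi/2+\Gamma'$, where $\Phi$ is standard Gaussian and independent of $\Gamma'$. Hence $M_T^TZ$ is $M_T^TM_T\Phi/2$ plus an independent term. The variable $\|M_T^TM_T\Phi\|^2$ is a sum of independent $\chi^2_b$ variables with weights $\mu_l(T)^2$. Lower these weights to $\min\{\mu_l(T),\mu_a(T)\}^2$, so that the first $a$ of them equal the maximum. Then (F4) and (F2) show that
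$$\|M_T^TZ\|^2\ge bQ_a(T)/8\tag{10}$$
with probability at least $1-e^{-ab/16}$. If $\mu_a(T)=0$, (10) is trivial.

There are at most $p^{\kappa a}\le e^{ab/64}$ sets $T\supseteq T^0$ with $|T\setminus T^0|<\kappa a$. So (10) holds for all such pairs $(a,T)$, except with probability $\sum_{a\ge1}e^{-3ab/64}\le2e^{-3b/64}$. We work on this event.

Fix $h\le s$, and write $T^*=T^{Lh}$ and $a(i)=\lfloor i/\kappa\rfloor+1$. Since $|T^i\setminus T^0|\le i<\kappa a(i)$, inequalities (10) and (5) and monotonicity give
$$\sum_{i<Lh}Q_{a(i)}(T^*)\le\Psi:=\frac{8u(T^0)}b\sum_{i<Lh}g(T^i;Z).\tag{11}$$
Let $a_0=\lfloor Lh/\kappa\rfloor\le h$. Each $a\le a_0$ occurs $\kappa$ times among the $a(i)$. Thus $\sum_{a\le a_0}a\,\mu_a(T^*)^2\le\Psi/\kappa$, and by the Cauchy–Schwarz inequality,
$$\sum_{a\le a_0}\mu_a(T^*)\le\{\Psi\log(es)/\kappa\}^{1/2}\le(\Psi/L)^{1/2}.$$
Also $a(i)\le a_0+1$ for all $i<Lh$, so (11) gives $Lh\,Q_{a_0+1}(T^*)\le\Psi$. Therefore
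$$\sum_{a_0<l\le h}\mu_l(T^*)\le\{hQ_{a_0+1}(T^*)\}^{1/2}\le(\Psi/L)^{1/2}.$$
Adding the two bounds proves the lemma. ∎

**Analysis of one round.** This part applies to both algorithms. Write $C=D\Xi\Omega^{1/2}$, where $\Xi$ is a $p\times q$ standard Gaussian matrix independent of the errors. Put
$$H=(H_1,\dots,H_N),\qquad\Lambda=\Omega^{1/2}H,\qquad\Gamma=\Xi\Lambda .$$
A subscript $t$ denotes the $t$th block of $b$ columns, and a subscript $\le t$ denotes the first $t$ blocks. The two passes of round $t$ work on matrices $XD\Gamma_t+W$ and $XD\Gamma_{\le t}+W'$. Here $W$ and $W'$ are the errors of the data used in each pass, multiplied by $H_t$ and $H_{\le t}$ respectively. The set $T_t$ is a function of $H_{\le t}$, $\Gamma_{\le t}$ and the errors.

For a fixed unit vector $a$, the variable $\|\Lambda a\|^2$ has mean one. By Bernstein's inequality it deviates from one by more than $1/8$ with probability at most $2e^{-c\rho}$. A $1/4$-net of the unit sphere of $\mathbb R^m$ needs at most $9^m$ points (Vershynin 2018, Chapter 4). The same argument applies to $H/\sqrt q$. So under C3, except with probability $Ke^{-c\rho}$,
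$$I/4\preceq\Lambda^T\Lambda\preceq4I,\qquad\|H\|_{\rm op}\le2\sqrt q.\tag{12}$$

Define the potential
$$w_t=u(T_t)+\|M_{T_t}\Gamma_{\le t}\|^2/m,\qquad w_0=U.$$
After $p$ rounds the selected columns span those of $X$, and then $w_t=0$. Hence at most $p$ rounds need analysis. In the proofs of Lemma 3 and Theorems 1 and 3, the exceptional events have total probability at most $Kpe^{-cb}$, where $K$ and $c$ do not depend on $L$. Since $b\ge64L\log p$, we may take $L$ so large that this is at most $p^{-3}$.

**Lemma 3.** *Outside an event of probability $Kpe^{-cb}$, (12) holds and $\|P_{T_t}^\perp XC\|^2\le8w_t$ for all $t$. Moreover, suppose that for some round $t$, some $1\le h\le s$ and some $\zeta\ge0$:*

*(a) the noise fitted by the first $Lh$ steps is at most $Lb\zeta$ in the first pass and at most $Lm\zeta$ in the second;*

*(b) every set $T$ from which one of the first $Lh$ steps of the second pass is taken satisfies*
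$$\|\Pi_{T,h}W'\|^2\le m\zeta,\qquad\|(I-\Pi_{T,h})M_T\Gamma_{\le t}\|^2\le36\,m\,u(T).$$
*Then*
$$w_t\le\frac{w_{t-1}}4+K\Big\{\zeta+\sum_{l>h}\mu_l(T_{t-1})\Big\}.\tag{13}$$

*Proof.* Condition on $H$ satisfying (12), on the errors and on $\Gamma_{\le t}$. Let $P$ be the projection onto the column span of $\Lambda_{\le t}$. Then $T_t$ is fixed, $\Xi P=\Gamma_{\le t}\Lambda_{\le t}^+$, and $\Xi(I-P)$ keeps its Gaussian law. By (12),
$$\|M_{T_t}\Xi P\,\Omega^{1/2}\|\le2\rho^{-1/2}\|M_{T_t}\Gamma_{\le t}\|.$$
By (F1), except with probability $e^{-\rho/2}$,
$$\|M_{T_t}\Xi(I-P)\Omega^{1/2}\|\le2u(T_t)^{1/2}.$$
Since $\rho\ge m$, these two bounds give $\|P^\perp_{T_t}XC\|^2\le8w_t$.

Now consider round $t$ and write $w=w_{t-1}$. The matrix $H_t$ is independent of $P^\perp_{T_{t-1}}XC$. So by (F1), except with probability $e^{-b/2}$,
$$\|M_{T_{t-1}}\Gamma_t\|^2=\|P^\perp_{T_{t-1}}XCH_t\|^2\le4b\|P^\perp_{T_{t-1}}XC\|^2\le32bw.\tag{14}$$

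Next condition on $H$, the errors and $\Gamma_{\le t-1}$. The rows of $\Gamma_t$ are then independent and Gaussian. Their covariance is a Schur complement in $\Lambda_{\le t}^T\Lambda_{\le t}$, so it is at least $I/4$. Lemma 1 therefore applies to the first pass, for all $h$ at once. The rest of the argument is deterministic.

By (6), (14) and (a), the first $Lh$ gains of the first pass sum to at most $64bw+2Lb\zeta$. Lemma 1 and monotonicity yield
$$u(T_t')\le46w/\sqrt L+8\sqrt{w\zeta}+\sum_{l>h}\mu_l(T_{t-1}).\tag{15}$$

At the start of the second pass, $\|M_{T_t'}\Gamma_{\le t}\|^2\le mw+32bw\le33mw$. By (6) and (a), one of its first $Lh$ steps is taken from a set $T$ whose gain $g$ satisfies $hg\le66mw/L+2m\zeta$. Apply Lemma 2 and (b) at this set. Since $T_t'\subseteq T\subseteq T_t$,
$$\|M_{T_t}\Gamma_{\le t}\|^2/m\le132w/L+6\zeta+36u(T_t').$$
Thus $w_t\le37u(T_t')+132w/L+6\zeta$. Substitute (15), choose $L$ so that $1702/\sqrt L+132/L\le1/8$, and use $296\sqrt{w\zeta}\le w/8+K\zeta$. This proves (13). ∎

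**Proof of Theorem 1.** We verify (a) and (b) with $h=s$. Condition on $H$ satisfying (12). Then $EH$ satisfies the moment bound in C2 with $\tau=2\sigma\sqrt q$. There are at most $p^{2k}$ sets of size at most $k$. Put $x=2k\log p+b$. By (3), $x\le2sm$ and $x\le2kb$.

By (F3) and a union bound, for all $|T|\le k$ and all $t\le\min(N,p)$,
$$\|P_TEH_t\|^2\le8\tau^2kb,\qquad\|\Pi_{T,s}EH\|^2\le8\tau^2sm .$$
Summing the first bound over blocks gives $\|P_TEH_{\le t}\|^2\le8\tau^2km$. The rows of $\Gamma$ are independent, with covariance at most $4I$. So (F1), (7) and a union bound give, for all $|T|\le k$,
$$\|(I-\Pi_{T,s})M_T\Gamma\|\le2\sqrt{mu(T)}+2\sqrt{2xu(T)/s}\le6\sqrt{mu(T)} .$$
Since $k=2LNs$, conditions (a) and (b) hold in every round with $\zeta=16\tau^2sN$. Iterating (13) gives
$$\|P^\perp_{\widehat T}XC\|^2\le8w_N\lesssim4^{-N}U+R_s+\sigma^2qsN.\tag{16}$$

Finally, apply (F3) to $E$ with $x=q|T|$. Since $q\ge b$, a union bound shows that, except with probability $Ke^{-cq}$,
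$$\|P_TE\|^2\le5\sigma^2q|T|\quad\text{for all }T.\tag{17}$$
The theorem follows from $\|X(\widetilde C-C)\|^2=\|P^\perp_{\widehat T}XC\|^2+\|P_{\widehat T}E\|^2$ and $|\widehat T|\le k$. ∎

**Proof of Corollary 1.** Fix a set of at most $k+s$ coordinates. Its image under $\Sigma^{1/2}$ spans a subspace of dimension at most $k+s$. The net argument used for (12) shows that
$$\tfrac12a^T\Sigma a\le\|Xa\|^2/n\le2a^T\Sigma a$$
for all $a$ supported on this set, except with probability $2\cdot9^{k+s}e^{-cn}$. By the condition on $n$, the inequalities hold for all $(k+s)$-sparse vectors, except with probability $p^{-3}$. On this event, $U\le2n\sum_jd_j^2\Sigma_{jj}$, so $4^{-N}U\le2\sigma^2q$. Apply Theorem 1 given $X$, and then apply the lower inequality to each column of $\widetilde C-C$. ∎

**Proof of Theorem 2.** Work on the event (17). Let $\Theta=XC$ and $\widehat\Theta=P_{\widehat T}Y$. For any candidate $T$, minimality in (4) and the inequality $\|P_T^\perp Y\|\le\|Y-P_T\Theta\|$ give
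$$\|\widehat\Theta-\Theta\|^2\le\|P_T^\perp\Theta\|^2+2\langle E,\widehat\Theta-P_T\Theta\rangle+40\sigma^2q(|T|-|\widehat T|).$$
The middle term is at most $4\|P_{T\cup\widehat T}E\|^2+\|\widehat\Theta-P_T\Theta\|^2/4$. Using (17) and the triangle inequality, we get
$$\tfrac12\|\widehat\Theta-\Theta\|^2+20\sigma^2q|\widehat T|\le\tfrac32\|P_T^\perp\Theta\|^2+60\sigma^2q|T|.\tag{18}$$

Let $s$ be the number of $\mu_l$ that exceed $\sigma^2q$, so that $\sum_l\min(\mu_l,\sigma^2q)=\sigma^2qs+R_s$. We choose $T$ in three cases.

- If $s=0$, take $T=\emptyset$. By (F1), $\|\Theta\|^2\le4U=4R_0$ except with probability $e^{-\rho/2}$.
- If $s\ge1$ and $\ell\le p$, take the candidate with inputs $(s,\ell)$. Condition C3 holds and $4^{-\ell}U\le\sigma^2q$, so we may use (16).
- If $s\ge1$ and $\ell>p$, take a candidate with $N=p$. It has $P_T^\perp\Theta=0$ and $|T|\le p<\ell$.

In each case (18) gives (8).

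For the last assertion, let $\omega_i\le1/\rho$ be the eigenvalues of $\Omega$. In the eigenbases of $XD^2X^T$ and $\Omega$, the entries of $\Theta$ are independent $N(0,\mu_l\omega_i)$, and they are observed with independent $N(0,\sigma^2)$ errors. Hence
$$\mathcal R=\sum_{l,i}\frac{\mu_l\omega_i\sigma^2}{\mu_l\omega_i+\sigma^2}\ge\sum_l\frac{\mu_l\sigma^2}{\mu_l/\rho+\sigma^2}\ge\frac{\rho}{2q}\sum_l\min(\mu_l,\sigma^2q).\qquad∎$$

**Proof of Theorem 3.** Condition on $H$ satisfying (12). By (F1), $\max_j\|\Gamma^j\|^2\le16m$ except with probability $pe^{-m/2}$.

Consider a round with $h=|S\setminus T_{t-1}|\ge1$. For $T\supseteq T_{t-1}$, the matrix $M_T$ has at most $h$ nonzero columns. So the sum in (13) vanishes, and (7) gives
$$\|(I-\Pi_{T,h})M_T\Gamma_{\le t}\|^2\le\{u(T)/h\}\cdot16mh\le36\,m\,u(T).$$

The errors used in a pass are independent of $h$ and of the set from which the pass starts. After multiplication by the relevant blocks of $H$, they satisfy the moment bound with $\tau^2=4N'\sigma^2q$. At most $p^{2Lh}$ sets can be reached in $Lh$ steps. Apply (F3) conditionally with $x=2Lh\log p+b\le2hb$, and take a union bound over these sets. This verifies the remaining parts of (a) and (b) with $\zeta=8\tau^2h$.

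By the definition of $\theta$, we have $h\theta\le u(T_{t-1})\le w_{t-1}$. So (9) makes the term $K\zeta$ in (13) at most $w_{t-1}/4$, and $w_t\le w_{t-1}/2$. If $S\not\subseteq T_N$, this applies in every round and gives $\theta\le w_N\le2^{-N}U$, contrary to (9). Hence $S\subseteq\widehat T$.

It follows that $\tilde x_j^TXC=\|P^\perp_{\widehat T\setminus\{j\}}x_j\|\,C^j$ for $j\in\widehat T$. This vanishes for $j\notin S$. By (F2), $\|C^j\|^2\ge d_j^2/2$ for all $j\in S$, except with probability $pe^{-\rho/16}$. So for $j\in S$ the vector $\tilde x_j^TXC$ has norm at least $\sqrt{\theta/2}>4\sigma\sqrt{N'q}$.

The errors in the last copy are independent of $\widehat T$. By (F1), their contribution to each $\tilde x_j^TY^{(N')}$ has norm at most $2\sigma\sqrt{N'q}$, except with total probability $pe^{-q/2}$. Therefore $\widehat S=S$. ∎

**Proof of Theorem 4.** Each row of $C^\circ$ is a projection of the corresponding row of $\widetilde C$, so the penalty of $C^\circ$ is at most $\lambda|T|$. For any $M$ supported on $T$,
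$$\|Y-XM\|^2=\|Y-X\widetilde C\|^2+\|X(M-\widetilde C)\|^2.$$
The matrix $XC^\circ$ is a best approximation of $X\widetilde C$ of rank at most $r$, and $XC$ has rank at most $r$. Hence
$$\|X(\widehat C-\widetilde C)\|^2\le\|X(C^\circ-\widetilde C)\|^2+\lambda|T|\le\|X(C-\widetilde C)\|^2+\lambda|T|.$$
The triangle inequality proves (i).

For (ii), work on the event of Theorem 3, so that $T=S$. The rows of the least squares fit on $S$ are nonzero almost surely, which gives the statement about the weights. The matrix $C^\circ$ minimizes the residual sum of squares among matrices of rank at most $r$ supported on $S$. So $\|Y-X\widehat C\|^2\le\|E\|^2+\lambda s$. The matrix $\Delta=X(\widehat C-C)$ has rank at most $2r$, and therefore
$$\|\Delta\|^2\le2\langle E,\Delta\rangle+\lambda s\le2\sqrt{2r}\,\|P_SE\|_{\rm op}\|\Delta\|+\lambda s.$$
The usual bound for a Gaussian matrix gives $\|P_SE\|_{\rm op}\le\sigma(\sqrt s+2\sqrt q)$, except with probability $e^{-q/2}$. This proves (ii). ∎

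**Proof of Theorem 5.** We start with (ii). Here $m=O(\log^2n\log\log n)=o(q)$, so C3 holds, and $k\le n_0/2$. Projecting out at most $k$ of the $f_i$ leaves a part of $f$ with squared norm at least $1/2$. Each of $x_\pm$ is therefore at distance at least $\sqrt2\alpha\beta\ge\alpha$ from the span of any $k$ other columns. Thus $\theta\ge n^6$, while $2^{-N}U<1$. Theorems 3 and 4(ii) apply, with $r(q+s)=O(\log^6n)$.

For (i), the rank constraint is vacuous. The problem is a group lasso in which the $z_i$ separate from the other columns. Let $c_\pm$ be the rows of $C$ belonging to $x_\pm$, and put $v_0=c_+/\|c_+\|$ and $\varepsilon_i=f_i^TE$. The inequality
$$\langle v_0,c_-\rangle\le-n^6/(4\sqrt q)$$
has probability greater than $0.4$. With probability tending to one, $\|E\|_{\rm op}\le3\sqrt n$, the norms of $c_\pm$ are within a factor of two of their scales, and the norms of $e^TE$ and of all $\varepsilon_i$ lie in $[\sqrt q/2,2\sqrt q]$. We work on the intersection of these events.

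*The pilot omits $x_-$.* Take a solution with $\lambda>0$, and let $b_\pm$ be its rows for $x_\pm$. Let $\eta_e$ and $\eta_f$ be the components of its residual along $e$ and $f$. The optimality conditions for the $f_i$ give $\|\eta_f\|\le\sqrt n\,\lambda/2$.

Suppose that $b_-\ne0$. Then
$$\|\beta\eta_e-\alpha\eta_f\|=\lambda/2\ge\|\beta\eta_e+\alpha\eta_f\|.$$
So $\eta_e\ne0$, and $v=\eta_e/\|\eta_e\|$ satisfies
$$\langle v,\eta_f\rangle\le0.\tag{19}$$
The rows $b_\pm$ are nonnegative multiples of $\beta\eta_e\pm\alpha\eta_f$, and these two vectors make an angle $O(\alpha\sqrt n)$ with $v$. The same is then true of $e^TY=\eta_e+\beta(b_++b_-)$. On the other hand, $e^TY=\beta(c_++c_-)+e^TE$ makes an angle $O(1/n)$ with $v_0$. Hence $\|v-v_0\|=O(1/n)$, and $\langle v,c_-\rangle\le-n^6/(8\sqrt q)$. Moreover,
$$\langle v,b_+-b_-\rangle\le\langle v,b_++b_-\rangle\le\langle v,e^TY\rangle/\beta\le\langle v,c_++c_-\rangle+3\sqrt q .$$

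By the soft-thresholding rule, the residual along $f_i$ is a positive multiple of
$$\alpha n_0^{-1/2}\{(c_+-c_-)-(b_+-b_-)\}+\varepsilon_i .$$
The inner product of this vector with $v$ is at least
$$\alpha n_0^{-1/2}\{n^6/(4\sqrt q)-3\sqrt q\}-2\sqrt q>0.$$
Summing over $i$ contradicts (19). So $b_-=0$, and $x_-$ receives infinite weight in the adaptive step.

*The error is large.* Consider any weighted group lasso solution with $b_-=0$, where the weights lie in $[0,\infty]$. If $\|b_+-c_+-c_-\|\ge\|c_-\|$, the squared error along $e$ already exceeds $nq$. Otherwise the vector
$$\delta=\alpha n_0^{-1/2}(b_+-c_++c_-)$$
has norm at least $\alpha n^{-1/2}\|c_-\|\ge\sqrt q$. By soft-thresholding, the error along $f_i$ equals $(1-t_i)\delta+t_i\varepsilon_i$ for some $t_i\in[0,1]$.

Since $\|E\|_{\rm op}^2\le9n$, at least $n_0/2$ indices satisfy $|\langle\varepsilon_i,\delta/\|\delta\|\rangle|\le5$. Take such an index. If $t_i\ge1/2$, the component of the error orthogonal to $\delta$ has norm at least $\sqrt q/5$. If $t_i<1/2$, the component along $\delta$ does. The total squared error is therefore at least $n_0q/50\ge nq/100$. ∎
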